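# A Short Convergence Proof for the Normalized Gradient Iteration on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be symmetric and positive definite, and let $f(\mathbf x)=\frac12\mathbf x^tA\mathbf x+\mathbf b^t\mathbf x$. Hamaker showed that repeatedly normalizing the gradient of $f$ produces a sequence converging to a global maximizer $\mathbf w$ of $f$ on the unit sphere. The starting vector is assumed to have non-negative coordinates, the first one positive, in an eigenbasis ordered by decreasing eigenvalue and oriented by $\mathbf b$. This note derives the convergence, hard case included, from one inequality for the quotient $|\mathbf x-\mathbf w|^2/x_1$. The proof uses no subsequences, no classification of fixed points and no instability argument. It also yields explicit bounds valid from the first iteration.

**Keywords:** constrained optimization, quadratic functions, iterated gradients, trust region subproblem, Lyapunov function.

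## 1. Introduction and Preliminaries

Given a real, symmetric, positive definite $n\times n$ matrix $A$, with $n\ge2$, and a vector $\mathbf b\in R^n$, consider the problem

$$\text{Maximize } f(\mathbf x)=\tfrac12\mathbf x^tA\mathbf x+\mathbf b^t\mathbf x\ \text{ over } S^{n-1}=\{\mathbf x\in R^n:|\mathbf x|=1\}.$$

Theorem 1 of [Hamaker, 2009] states that, from a suitable start, the iterates of $\mathbf T(\mathbf x)=\nabla f(\mathbf x)/|\nabla f(\mathbf x)|$ converge to a global maximizer. The original proof shows that $f$ increases along the iterates and infers that their limit points are fixed by $\mathbf T$. It then determines the fixed points and excludes the non-maximizing ones by linearizing at each. A further compactness argument handles a multiple largest eigenvalue.

The map $\mathbf T$ is an instance of the generalized power method of [Journée et al., 2010], and is closely related to first-order methods for the trust region subproblem. Global convergence of projected and conditional gradient methods for that problem is established in [Beck and Vaisbourd, 2018], with a random start in the hard case. Proposition 3.1 of [Carmon and Duchi, 2020] gives a short proof for projected gradients, but assumes that $\mathbf b$ has a non-zero component along the extreme eigenvector. Theorem 3.5 of [Song, Xia, Zheng, 2022] covers the hard case for a lifted problem with a random start. It quotes convergence to some stationary point and then rules out the wrong limits by the growth of one coordinate. Local rates are obtained in [Jiang and Li, 2019] from a Kurdyka–Łojasiewicz inequality. These global arguments all establish stationarity of the limit points first and optimality afterwards.

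The proof below replaces both stages by a direct estimate of the distance to a maximizer that is written down in advance. The estimate is Lemma 2, which I have not found in the literature. The other ingredients are known:

- Lemma 1 is the standard optimality certificate (see [Moré and Sorensen, 1983] and [Hager, 2001]).
- The law of cosines is used in the form familiar from [Dunkl and Williams, 1964].
- Division by the leading coordinate is modelled on the use of the tangent of the error angle for the power method [Golub and Van Loan, 1996].
- The local expansion, and the observation that in the hard case the iterates keep their direction within the leading eigenspace, are from [Hamaker, 2009].

Everything that is needed is proved here.

Coordinates refer to an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. As in [Hamaker, 2009], the basis is chosen so that every $b_j\ge0$ and, within each eigenspace, only the first coordinate of $\mathbf b$ can be non-zero. Let $m$ be the multiplicity of $\lambda_1$, and write $\bar{\mathbf x}=(x_1,\dots,x_m)$. Thus $b_1=0$ implies $\bar{\mathbf b}=\mathbf 0$. The set of unit vectors with non-negative coordinates is denoted by $S_+^{n-1}$.

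The secular function is

$$g(t)=\sum_{j:\,b_j>0}\frac{b_j^2}{(t-\lambda_j)^2}.$$

If $\mathbf b\ne\mathbf 0$ and $k$ is the first index with $b_k>0$, then $g$ decreases continuously and strictly from $\infty$ to $0$ on $(\lambda_k,\infty)$. Let $\mu_0$ be the solution of $g(t)=1$ in that interval. If $\mathbf b=\mathbf 0$, let $\mu_0=0$. Put

$$\mu=\max\{\mu_0,\lambda_1\}.$$

If $b_1>0$, then $\mu=\mu_0>\lambda_1$. Hence $\mu=\lambda_1$ can occur only when $\bar{\mathbf b}=\mathbf 0$, and then $g(\lambda_1)\le1$ by the monotonicity of $g$.

Fix a starting vector $\mathbf x^0\in S_+^{n-1}$ with $x_1^0>0$. Its intended limit $\mathbf w$ is defined by

$$w_j=\frac{b_j}{\mu-\lambda_j}\ \text{ whenever }\lambda_j<\mu,\qquad\quad \bar{\mathbf w}=\sqrt{1-g(\lambda_1)}\;\frac{\bar{\mathbf x}^0}{|\bar{\mathbf x}^0|}\ \text{ if }\mu=\lambda_1. \tag{1}$$

**Lemma 1** *The vector $\mathbf w$ lies in $S_+^{n-1}$ and satisfies $A\mathbf w+\mathbf b=\mu\mathbf w$. For $\mathbf x\in S^{n-1}$ and $\mathbf d=\mathbf x-\mathbf w$,*

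$$2\big(f(\mathbf w)-f(\mathbf x)\big)=\mu|\mathbf d|^2-\mathbf d^tA\mathbf d=\sum_{j=1}^n(\mu-\lambda_j)\,d_j^2. \tag{2}$$

*In particular, the maximizers are exactly the unit vectors that agree with $\mathbf w$ in every coordinate for which $\lambda_j<\mu$.*

**Proof:** All $w_j$ are non-negative. The squares of those with $\lambda_j<\mu$ sum to $g(\mu)$. This sum is $1$ if $\mu>\lambda_1$, and otherwise $\bar{\mathbf w}$ supplies the remainder. The equation $(\mu-\lambda_j)w_j=b_j$ holds by definition if $\lambda_j<\mu$, and reads $0=0$ if $\lambda_j=\mu$. Finally, $|\mathbf x|=|\mathbf w|$ gives $\mathbf w^t\mathbf d=-\frac12|\mathbf d|^2$, so

$$f(\mathbf x)-f(\mathbf w)=(A\mathbf w+\mathbf b)^t\mathbf d+\tfrac12\mathbf d^tA\mathbf d=-\tfrac12\mu|\mathbf d|^2+\tfrac12\mathbf d^tA\mathbf d.\qquad\square$$

## 2. Maximizing

For unit vectors $\mathbf x$ with $x_1>0$, let

$$\mathbf T(\mathbf x)=\frac{A\mathbf x+\mathbf b}{|A\mathbf x+\mathbf b|},\qquad V(\mathbf x)=\frac{|\mathbf x-\mathbf w|^2}{x_1}.$$

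The difficulty in following the iterates is the varying normalizer $|A\mathbf x+\mathbf b|$. The quotient $V$ is chosen so that this factor cancels.

**Lemma 2** *Let $\mathbf x\in S^{n-1}$ with $x_1>0$, and let $\mathbf d=\mathbf x-\mathbf w$. Then $\mathbf T(\mathbf x)$ is defined, its first coordinate is positive, and*

$$V(\mathbf T(\mathbf x))\le\frac{\mathbf d^tA\mathbf d}{\mu x_1}. \tag{3}$$

**Proof:** The first coordinate of $A\mathbf x+\mathbf b$ is at least $\lambda_1x_1>0$. So, with $s=|A\mathbf x+\mathbf b|$, the vector $\mathbf y=\mathbf T(\mathbf x)$ is defined and

$$s\,y_1\ge\lambda_1x_1>0. \tag{4}$$

Subtracting $\mu\mathbf w=A\mathbf w+\mathbf b$ from $s\mathbf y=A\mathbf x+\mathbf b$ gives $s\mathbf y-\mu\mathbf w=A\mathbf d$. Since $\mathbf y$ and $\mathbf w$ are unit vectors and $\lambda_j^2\le\lambda_1\lambda_j$,

$$s\mu\,|\mathbf y-\mathbf w|^2=|s\mathbf y-\mu\mathbf w|^2-(s-\mu)^2\le|A\mathbf d|^2\le\lambda_1\,\mathbf d^tA\mathbf d.$$

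Divide by $\mu s y_1$ and apply (4). $\square$

The next proposition is needed only for the asymptotic formula in case 1 of the theorem. It plays no part in proving convergence.

**Proposition 1** *Suppose that $\mu>\lambda_1$. Let $P$ be the orthogonal projection onto $\mathbf w^\perp$, and let $B(\mathbf x)=\frac1\mu P(A\mathbf x)$. For unit vectors $\mathbf x\neq\mathbf w$ near $\mathbf w$, with $\mathbf u$ the normalization of $P(\mathbf x-\mathbf w)$,*

$$\mathbf T(\mathbf x)-\mathbf w=|\mathbf x-\mathbf w|\,B(\mathbf u)+\mathbf O(|\mathbf x-\mathbf w|^2).$$

*On $\mathbf w^\perp$, the map $B$ is symmetric and positive definite, with operator norm at most $\lambda_1/\mu$. The norm is strictly smaller than $\lambda_1/\mu$ exactly when $m=1$ and $b_1>0$.*

**Proof:** With $\mathbf d=\mathbf x-\mathbf w$, the vector $\mathbf T(\mathbf x)$ is the normalization of $\mathbf w+A\mathbf d/\mu$. The map $\mathbf z\mapsto\mathbf z/|\mathbf z|$ is smooth near $\mathbf w$ and has derivative $P$ at $\mathbf w$. Hence $\mathbf T(\mathbf x)-\mathbf w=B(\mathbf d)+\mathbf O(|\mathbf d|^2)$. Since $|\mathbf d-P\mathbf d|=|\mathbf w^t\mathbf d|=\frac12|\mathbf d|^2$ and $P\mathbf d=|P\mathbf d|\,\mathbf u$, the vectors $\mathbf d$ and $|\mathbf d|\,\mathbf u$ differ by at most $|\mathbf d|^2$ in norm. This proves the expansion.

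For $\mathbf v,\mathbf z\in\mathbf w^\perp$, one has $\mathbf v^tB(\mathbf z)=\mathbf v^tA\mathbf z/\mu$. So $B$ is symmetric on $\mathbf w^\perp$, with eigenvalues in $[\lambda_n/\mu,\lambda_1/\mu]$. The upper endpoint is attained exactly when $\mathbf w^\perp$ contains an eigenvector of $A$ for $\lambda_1$. That happens exactly when $m>1$ or $w_1=0$, and by (1) the latter means $b_1=0$. $\square$

Hamaker's theorem follows, with one correction of wording. The printed statement has the norm of $B$ "less than" $\lambda_1/\mu$, while the printed proof gives "less than or equal to". By Proposition 1 the second reading is the correct one. For example, equality holds when $A=I$ and $\mathbf b\ne\mathbf 0$.

**Theorem 1** *Let $\mathbf x^0\in S_+^{n-1}$ with $x_1^0>0$, let $\mathbf x^{i+1}=\mathbf T(\mathbf x^i)$, and let $\mathbf w\in S_+^{n-1}$ be given by (1). Then $\mathbf x^i\to\mathbf w$, and $\mathbf w$ maximizes $f$ over $S^{n-1}$. Moreover:*

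1. *If $b_1>0$, or if $b_1=0$ and $\mu_0>\lambda_1$, then $\mathbf w$ is the only maximizer and*
$$\mathbf x^{i+1}-\mathbf w=|\mathbf x^i-\mathbf w|\,B(\mathbf u)+\mathbf O(|\mathbf x^i-\mathbf w|^2).$$
*Here $\mathbf u$ is the normalization of $P(\mathbf x^i-\mathbf w)$, taken to be $\mathbf 0$ if $\mathbf x^i=\mathbf w$. The map $B$ is symmetric and positive definite on $\mathbf w^\perp$, with operator norm at most $\lambda_1/\mu<1$.*

2. *If $b_1=0$, $\mu_0\le\lambda_1$ and $m=1$, then $\mathbf w$ is the only maximizer in $S_+^{n-1}$.*

3. *If $b_1=0$, $\mu_0\le\lambda_1$ and $m>1$, then $\mathbf w$ is the maximizer for which $\bar{\mathbf w}$ is a non-negative multiple of $\bar{\mathbf x}^0$.*

**Proof:** Lemma 1 shows that $\mathbf w$ is a maximizer. By Lemma 2 all the iterates are defined and $0<x_1^i\le1$.

In case 1, $\mu>\lambda_1$, so uniqueness follows from Lemma 1. Since $\mathbf d^tA\mathbf d\le\lambda_1|\mathbf d|^2$, inequality (3) gives $V(\mathbf x^{i+1})\le(\lambda_1/\mu)V(\mathbf x^i)$. Therefore

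$$|\mathbf x^i-\mathbf w|^2\le V(\mathbf x^i)\le\Big(\frac{\lambda_1}{\mu}\Big)^iV(\mathbf x^0)\longrightarrow0. \tag{5}$$

The remaining assertions are Proposition 1.

In cases 2 and 3, $\mu=\lambda_1$ and $\bar{\mathbf b}=\mathbf 0$. Combining (3) with (2) and $x_1^i\le1$ gives

$$V(\mathbf x^i)-V(\mathbf x^{i+1})\ \ge\ \frac{2\big(f(\mathbf w)-f(\mathbf x^i)\big)}{\mu x_1^i}\ \ge\ \frac2\mu\big(f(\mathbf w)-f(\mathbf x^i)\big).$$

The left side telescopes and $V\ge0$, so

$$\sum_{i=0}^\infty\big(f(\mathbf w)-f(\mathbf x^i)\big)\le\frac\mu2\,V(\mathbf x^0). \tag{6}$$

The terms are non-negative and so tend to $0$. By (2), $x_j^i\to w_j$ for every $j>m$. Because $\mathbf x^i$ and $\mathbf w$ are unit vectors, it follows that $|\bar{\mathbf x}^i|\to|\bar{\mathbf w}|$. Because $\bar{\mathbf b}=\mathbf 0$, each step multiplies $\bar{\mathbf x}^i$ by a positive scalar. Hence

$$\bar{\mathbf x}^i=|\bar{\mathbf x}^i|\,\frac{\bar{\mathbf x}^0}{|\bar{\mathbf x}^0|}\longrightarrow|\bar{\mathbf w}|\,\frac{\bar{\mathbf x}^0}{|\bar{\mathbf x}^0|}=\bar{\mathbf w},$$

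and $\mathbf x^i\to\mathbf w$. By Lemma 1, any maximizer $\mathbf z$ agrees with $\mathbf w$ for $j>m$, and so has $|\bar{\mathbf z}|=|\bar{\mathbf w}|$. Thus $\mathbf z=\mathbf w$ if $m=1$ and $z_1\ge0$, or more generally if $\bar{\mathbf z}$ is a non-negative multiple of $\bar{\mathbf x}^0$. $\square$

**Remark:** The derivation of (6) did not use $\mu=\lambda_1$, so (6) holds in all three cases. As observed in [Hamaker, 2009], $f$ does not decrease along the iterates: convexity and the Cauchy–Schwarz inequality give $f(\mathbf T(\mathbf x))-f(\mathbf x)\ge\nabla f(\mathbf x)^t(\mathbf T(\mathbf x)-\mathbf x)\ge0$. The terms of (6) are therefore non-increasing, and

$$f(\mathbf w)-f(\mathbf x^i)\le\frac{\mu\,|\mathbf x^0-\mathbf w|^2}{2\,x_1^0\,(i+1)}\qquad\text{for all } i\ge0. \tag{7}$$

**Remark:** The signs of $x_2^0,\dots,x_n^0$ were used only to place $\mathbf w$ in $S_+^{n-1}$. For any unit vector $\mathbf x^0$ with $x_1^0>0$, the same proof gives convergence to the maximizer defined by (1), together with (5) in case 1 and with (6) and (7) in every case.

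## 3. Conclusion

For positive definite $A$ and a start with $x_1^0>0$, the convergence of the iterates of $\mathbf T$ to a global maximizer comes down to inequality (3). When $\mu>\lambda_1$, it makes $V$ decay geometrically. When $\mu=\lambda_1$, it telescopes and controls every coordinate outside the leading eigenspace, and the unit-length constraint determines the rest. The limit is known in advance, so the other fixed points of $\mathbf T$ never have to be examined. The acceleration and minimization schemes of [Hamaker, 2009] lie outside its Theorem 1 and are not treated here.
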